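# Logarithmic Convergence of Random Heuristic Search without Hyperbolicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vose proved that the infinite population model of random heuristic search converges in logarithmic time when its heuristic is focused, is well behaved, and has hyperbolic fixed points. For well-behaved analytic heuristics, this paper gives a necessary and sufficient condition: almost every trajectory must converge to a normally attracting manifold of fixed points. For these heuristics, from almost every initial population, the time to come within $\delta$ of the limit is either $(c+o(1))\log(1/\delta)$, with $c$ explicit, or at least a power of $1/\delta$. For uniformly focused heuristics with invertible differential and interior fixed points, a local condition decides whether the time is logarithmic in the failure probability as well.

Two results on genetic algorithms (GAs) with proportional selection and positive fitness follow. For the simple GA with a unique optimum, crossover rate below one, and almost every distribution of mutation masks, being focused is enough. For the gene pool GA with almost every vector of bitwise mutation rates below one half, no further hypothesis is needed.

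**Keywords**

Genetic algorithm, time to convergence, hyperbolicity, random heuristic search.

## 1. Introduction

This paper asks exactly when random heuristic search converges in logarithmic time. The question has meaning only after the dynamical system and the measure of time have been specified, so these come first. Section 1.1 recalls the model. Section 1.2 defines time to convergence, explains what the theorem of Vose (1996) leaves undecided, and describes the results and their antecedents. The proofs occupy Section 2. Section 3 examines the hypotheses and draws a consequence for finite populations.

Throughout, $C$ and $c$ denote positive constants that may change from line to line, $\|\cdot\|$ is the Euclidean norm, and $0<\delta,\varepsilon\le 1/2$. Background on the model may be found in Vose (1999).

### 1.1 Random Heuristic Search

Let $\Omega$ be the group of binary strings of length $\ell$ under bitwise addition modulo 2, and let $\Lambda$ be the simplex of probability vectors on $\Omega$. A population is described by its vector of proportions $p\in\Lambda$. Given a *heuristic* $\mathcal G:\Lambda\to\Lambda$, random heuristic search with population size $r$ forms the next generation from $r$ independent samples of $\mathcal G(p)$. The *infinite population algorithm* follows the trajectory $p,\mathcal G(p),\mathcal G^2(p),\dots$, whose limit, if any, is written $\omega(p)$.

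Every heuristic is assumed continuously differentiable on a neighborhood of $\Lambda$ in its affine hull, and *analytic* means real analytic there. Let $d$ be the dimension of $\Lambda$, and let $\lambda$ be normalized Lebesgue measure on it. The heuristic is *focused* if all trajectories converge, and *well behaved* if preimages of null sets are null. An everywhere invertible differential implies the latter. Theorems 2.1–2.3 use only that $\Lambda$ is compact and convex with nonempty interior.

Two families of heuristics will be considered. Both begin with proportional selection for a fitness function $f>0$.

In the *simple GA*, two selected parents are combined according to a random crossover mask, and a random mutation mask with distribution $\mu\in\Lambda$ is then added to the child. The crossover rate is below one if the masks that copy a parent have positive probability. Mutation by a rate is the case in which the bits of the mutation mask are independent and identically distributed.

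In the *gene pool GA* (Wright, Rowe, Poli, & Stephens, 2002), each bit of the child comes from an independently selected parent. Bit $i$ is then flipped, independently, with probability $\mu_i\in(0,1/2)$.

### 1.2 Logarithmic Convergence

Let $T(p,\delta)$ be the least $k$ such that $\|\mathcal G^j(p)-\omega(p)\|<\delta$ for all $j\ge k$. Put $T(p,\delta)=\infty$ if there is no limit. Following Vose (1996), *logarithmic convergence* means that for every probability density and every $\varepsilon$ there are a constant $C$ and a set of probability at least $1-\varepsilon$ on which $T(p,\delta)\le C\log(1/\delta)$ for all $\delta$. Vose proved this for focused, well-behaved heuristics whose fixed points are *hyperbolic*, meaning that the differential there has no eigenvalue of modulus one.

Three matters remain open after that theorem. It is silent when hyperbolicity fails, as it must when fixed points are not isolated. It does not say how $C$ depends on $\varepsilon$. Finally, hyperbolicity for generic fitness (Eberlein, 1996) gives no information about a particular fitness function.

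To describe the answers, let $x$ be a fixed point. Let $E^s$, $E^c$, and $E^u$ be the invariant subspaces of $d\mathcal G_x$ belonging to eigenvalues inside, on, and outside the unit circle. Call $x$ *normally hyperbolic* if the solutions of $\mathcal G(y)=y$ near $x$, in the affine hull of $\Lambda$, form a $C^1$ manifold of dimension $\dim E^c$. Hyperbolic points are the case of dimension zero. Every fixed point is of exactly one of three kinds:

- a *saddle*, if $E^u\ne0$;
- a *sink*, if $E^u=0$ and $x$ is normally hyperbolic;
- *degenerate*, otherwise.

Let $\rho(x)$ be the largest modulus of an eigenvalue inside the unit circle, or zero if there is none.

The main result, Theorem 2.2, applies to every well-behaved analytic heuristic. From almost every $p$, either the trajectory converges to a sink and

$$\lim_{\delta\to0}\frac{T(p,\delta)}{\log(1/\delta)}=\frac1{\log(1/\rho(\omega(p)))},$$

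or $T(p,\delta)\ge\delta^{-1/(2d+4)}$ for all small $\delta$. The right side of the display is read as zero when $\rho=0$. Logarithmic convergence therefore holds if and only if almost every trajectory converges to a sink. This covers the simple GA for every positive fitness function, every crossover rate below one, and every mutation rate below one half. A preliminary result, Theorem 2.1, shows that "well behaved" can be deleted from Vose's theorem.

Call convergence *strongly logarithmic* if there is a single $C$ such that, for every $\varepsilon$, the bound

$$T(p,\delta)\le C\log\frac1{\delta\varepsilon}\qquad\text{for all }\delta$$

holds outside a set of $\lambda$-measure at most $\varepsilon$. Call $\mathcal G$ *uniformly focused* if for every $\eta>0$ there is an $N$ such that every trajectory can be cut into at most $N$ runs of consecutive generations, each of diameter at most $\eta$. If $N$ may depend on the trajectory, this is Cauchy's criterion for being focused.

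Theorem 2.3 concerns uniformly focused heuristics with invertible differential and interior fixed points. For these, convergence is strongly logarithmic if and only if no fixed point is degenerate. Theorems 2.4 and 2.5 give the results on GAs stated in the abstract.

Several ingredients are known. The rate in Proposition 2.2 comes from a theorem of Perron type (Pituk, 2002), and alternatives between exponential and polynomial decay are familiar for evolution equations (Ghisi, Gobbino, & Haraux, 2015). Proposition 2.3, and with it Theorem 2.1, is close to the classical theory of manifolds of equilibria (Aulbach, 1984).

In optimization, Lee, Simchowitz, Jordan, and Recht (2016) and Panageas and Piliouras (2016) showed that gradient descent almost never converges to a saddle. Rebjock and Boumal (2023) related fast local convergence to nondegenerate manifolds of minima. What yields necessity here is Proposition 2.6, which also treats degenerate points and needs no gradient structure. The estimate used at saddles is a simple form of the volume lemma of Bowen and Ruelle (1975). Exit times from nondegenerate saddles were studied by Dixit, Gürbüzbalaban, and Bajwa (2021).

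For the simple GA, the closest results are hyperbolicity for generic fitness (Eberlein, 1996) and for a typical mixing operator (Hayes & Gedeon, 2010). Theorem 2.4 holds both fitness and crossover fixed. Its device of solving the fixed point equation for the parameters also appears in Novak and Barton (2017).

## 2. Demonstration

Whenever a fixed point $x$ is under discussion, write $A=d\mathcal G_x$. Group the generalized eigenspaces of $A$ by modulus into $E_1,E_2,\dots$, with moduli $\rho_1<\rho_2<\cdots$. For each $\eta\in(0,1)$, rescaling a Jordan basis gives a norm $|v|=\max_i|v_i|$ such that

$$(\rho_i-\eta)|v|\le|Av|\le(\rho_i+\eta)|v|\quad(v\in E_i),\qquad c\|v\|\le|v|\le C\eta^{-d}\|v\|,\tag{1}$$

where $c$ and $C$ do not depend on $\eta$. Different values of $\eta$ may be used on different summands.

A *cut* is a decomposition $E'\oplus E''$ in which $E''$ collects the summands from some index on, and $E'$ collects the others. A vector is *steep* for the cut if $|v''|\ge|v'|$.

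**PROPOSITION 2.1:** *Suppose $|Av|\le a|v|$ on $E'$ and $|Av|\ge b|v|$ on $E''$, where $a\ge0$ and $a+2\eta\le b$. Let $U$ be a ball about $x$ on which $|d\mathcal G-A|\le\eta$. If $p,q\in U$ and $p-q$ is steep, then $\mathcal G(p)-\mathcal G(q)$ is steep and*

$$|\mathcal G(p)-\mathcal G(q)|\ge(b-\eta)|p-q|.$$

*The same holds for the action of $d\mathcal G_p$ on steep vectors.*

PROOF: Put $v=p-q$. By convexity of $U$, $\mathcal G(p)-\mathcal G(q)=Av+w$ with $|w|\le\eta|v|$. The $E''$ component has norm at least $(b-\eta)|v|$, and the $E'$ component has norm at most $(a+\eta)|v|$. The argument for $d\mathcal G_p$ is identical. □

The next proposition attaches a rate to each convergent trajectory.

**PROPOSITION 2.2:** *If the trajectory of $p$ converges, then*

$$\alpha(p)=\lim_k\|\mathcal G^k(p)-\omega(p)\|^{1/k}$$

*exists in $[0,1]$, and $T(p,\delta)/\log(1/\delta)\to1/\log(1/\alpha(p))\in[0,\infty]$. If $\alpha(p)=1$ and $\mathcal G$ is $C^2$, then $T(p,\delta)\ge\delta^{-1/(2d+4)}$ for all small $\delta$.*

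PROOF: Let $x=\omega(p)$ and $y_k=\mathcal G^k(p)-x$. We may assume that no $y_k$ vanishes. Fix a norm (1) with $\eta$ small compared with the gaps between the moduli. By Proposition 2.1 with $q=x$, the largest index $i$ satisfying $|y_k|=|(y_k)_i|$ is nondecreasing for large $k$. It is therefore eventually constant.

For this index put $z_k=(y_k)_i$. For large $k$, the norms of $y_k$ and $z_k$ are comparable and

$$z_{k+1}=Az_k+o(\|z_k\|).$$

Applying (1) with arbitrarily small $\eta$ gives $\alpha(p)=\rho_i$, which is at most one because $y_k\to0$. The limit for $T$ follows.

Now suppose $\rho_i=1$ and $\mathcal G$ is $C^2$, so that the error above is $O(\|z_k\|^2)$. For small $R>0$, let $k_R$ be least such that $\|z_k\|\le R$ for all $k\ge k_R$. Then $k_R\to\infty$ as $R\to0$. Since $A$ is invertible on $E_i$, we have $\|z_{k_R}\|\ge cR$.

Use the norm (1) with $\eta=R^{1/(d+2)}$. For $k\ge k_R$,

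$$|z_{k+1}-Az_k|\le C\eta^{-d}R\,|z_k|\le\eta|z_k|,$$

so $|z_{k+1}|\ge(1-2\eta)|z_k|$. At $k=k_R+\lceil1/\eta\rceil$ this gives $\|y_k\|\ge c\eta^dR\ge R^2$. Hence $T(p,R^2)\ge1/\eta$ for all small $R$. □

**PROPOSITION 2.3:** *Let $x$ be normally hyperbolic. If $\omega(p)=x$, then $\alpha(p)\le\rho(x)$. If $x$ is a sink, then there are $C$ and $\theta<1$ such that every $p\in\Lambda$ near $x$ has a convergent trajectory with $\|\mathcal G^k(p)-\omega(p)\|\le C\theta^k$.*

PROOF: The tangent space at $x$ to the manifold of fixed points lies in $\ker(A-I)$ and has dimension $\dim E^c$. It therefore equals $E^c$, and the manifold is locally a graph over $E^c$. For $y$ near $x$, let $\pi(y)$ be the point of the manifold with the same $E^c$ coordinate as $y$. Put $e(y)=y-\pi(y)\in E^s\oplus E^u$. As $y\to x$,

$$\mathcal G(y)-\pi(y)=\mathcal G(y)-\mathcal G(\pi(y))=Ae(y)+o(|e(y)|).$$

Thus one step changes the $E^c$ coordinate, and hence $\pi$, by $o(|e(y)|)$. It follows that

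$$e(\mathcal G(y))=Ae(y)+o(|e(y)|),\qquad\|\mathcal G(y)-y\|\le C|e(y)|.$$

Fix $\theta\in(\rho(x),1)$. Choose $\eta$ in (1), and then a ball about $x$, sufficiently small. Within the ball, if $e\neq0$ and its $E^u$ component is at least as large as its $E^s$ component, then this persists at the next step and $|e|$ increases. That cannot happen on a trajectory which stays in the ball and tends to $x$. On such a trajectory the $E^s$ component therefore determines $|e|$, and $|e|$ is multiplied by at most $\theta$ at each step. Summing the displacements gives $\alpha(p)\le\theta$.

If $x$ is a sink, then $|e(\mathcal G(y))|\le\theta|e(y)|$ throughout the ball. A trajectory from $p$ travels at most $C|e(p)|/(1-\theta)$ before leaving it. For $p$ close enough to $x$ it never leaves, and the same summation applies. □

**PROPOSITION 2.4:** *Logarithmic convergence holds if and only if almost every $p$ has a convergent trajectory with $\alpha(p)<1$. If every $p$ does, then it holds with any Borel probability measure in place of a density.*

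PROOF: The sets $\{p:T(p,\delta)\le m\log(1/\delta)\text{ for all }\delta\}$ increase with $m$. By Proposition 2.2, their union consists of the points with convergent trajectory and $\alpha(p)<1$. Both claims follow from continuity of measure. □

Propositions 2.3 and 2.4 give a first extension of Vose's theorem.

**THEOREM 2.1:** *If $\mathcal G$ is focused and its fixed points are normally hyperbolic, then the infinite population algorithm converges in logarithmic time. The heuristic need not be well behaved, and the initial distribution may be any Borel probability measure.*

The converse requires showing that unexpectedly fast trajectories are rare, even when uncountably many limits are available to them. This will follow from comparing the volume near the fixed points with the rate at which $\mathcal G$ can shrink volume. Let $\mathrm{Fix}$ be the set of fixed points in $\Lambda$.

**PROPOSITION 2.5:** *Fix a cut at $x$, let $\Pi$ be the projection onto $E''$ along $E'$, and let $0<\theta<1$. Suppose there are a real $m>0$ and a neighborhood $U_0$ of $x$ such that*

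*(i) for small $s$, the image under $\Pi$ of the $s$-neighborhood of $\mathrm{Fix}\cap U_0$ has volume $O(s^m)$ in $E''$;*

*(ii) $\theta^m<|\det(A|_{E''})|$.*

*Then for a sufficiently small open ball $U$ about $x$, the following set is null:*

$$Z=\{p\in\Lambda:\ \mathcal G^k(p)\in U\text{ and }\operatorname{dist}(\mathcal G^k(p),\mathrm{Fix}\cap U)\le\theta^k\text{ for all }k\ge0\}.$$

PROOF: Take $x$ as origin, and choose $\beta$ strictly between the two sides of (ii). Fix a norm for which $a<b$ in Proposition 2.1. Choose $\eta\le(b-a)/2$ so small that every linear map within $\eta$ of $A|_{E''}$ has determinant of modulus at least $\beta$. Let $U\subset U_0$ be a ball on which $|d\mathcal G-A|\le\eta$.

Let $P$ be an affine plane parallel to $E''$, and let $\varphi_k$ be the restriction of $\Pi\circ\mathcal G^k$ to $P$. Differences of points of $P$ are steep, so Proposition 2.1 shows that $\varphi_k$ is injective on $Z\cap P$.

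For $p\in Z$, the same proposition shows that $d(\mathcal G^j)_p(E'')$ is the graph of a linear map $L_j:E''\to E'$ of norm at most one. Hence $d\varphi_k$ at $p$ is the product of the maps

$$\Pi\,d\mathcal G_{\mathcal G^j(p)}\,(I+L_j),\qquad0\le j<k,$$

each of which is within $\eta$ of $A|_{E''}$. The change of variables formula and (i) give, for large $k$,

$$\beta^k\operatorname{vol}(Z\cap P)\le\operatorname{vol}\varphi_k(Z\cap P)\le C\theta^{mk}.$$

Thus $Z\cap P$ is null in $P$. Since $Z$ is a Borel set, Fubini's theorem completes the proof. □

One further object is needed. Let $W$ be the set of $y$ near $x$ for which $\mathcal G(y)-y$ has no $E^s$ component. Since $A-I$ is invertible on $E^s$, the implicit function theorem makes $W$ a graph over a neighborhood of zero in $E^c\oplus E^u$, tangent to that space. It is analytic if $\mathcal G$ is, and it contains all nearby solutions of $\mathcal G(y)=y$.

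If $\mathcal G$ were the identity on $W$ near $x$, then $A$ would be the identity on $E^c\oplus E^u$ and $x$ would be a sink. Therefore:

$$\text{if }x\text{ is not a sink, then }W\text{ has nonfixed points arbitrarily close to }x.\tag{2}$$

**PROPOSITION 2.6:** *Let $\mathcal G$ be well behaved, and suppose it is analytic or has finitely many fixed points. For almost every $p$ whose trajectory converges, $\alpha(p)=\rho(\omega(p))$ if $\omega(p)$ is a sink, and $\alpha(p)=1$ otherwise.*

PROOF: For rational $\theta\in(0,1)$, let $X_\theta$ consist of the sinks with $\rho(x)>\theta$ and all fixed points that are not sinks. We first show that Proposition 2.5 applies at every $x\in X_\theta$.

Suppose $x$ is a sink. Let $E''$ be the sum of $E^c$ and the summand of modulus $\rho(x)$, and let $m$ be the dimension of the latter. The nearby fixed points lie on a $C^1$ manifold of dimension $\dim E''-m$, which gives (i). The determinant in (ii) has modulus $\rho(x)^m>\theta^m$.

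Suppose $x$ is not a sink. Take $E''=E^c\oplus E^u$, which is nonzero. Then (ii) holds for every $m>0$. If there are finitely many fixed points, (i) is immediate.

In the analytic case, parametrize $W$ as $y(w)$ with $w\in E''$, and put

$$g(w)=\|\mathcal G(y(w))-y(w)\|^2.$$

This function is analytic and vanishes at zero. By (2) it does not vanish identically, so some directional derivative of some order $j\ge1$ is bounded away from zero near the origin. A function on an interval with $|g^{(j)}|\ge c$ satisfies $|g|\le s$ on a set of length at most $C_j(s/c)^{1/j}$ (see Carbery, Christ, & Wright, 1999). By Fubini's theorem, $\{g\le s\}$ has volume $O(s^{1/j})$ near the origin. The projected neighborhood in (i) lies within $Cs$ of the zeros of $g$, and hence in $\{g\le C's\}$. Thus (i) holds with $m=1/j$.

Cover $X_\theta$ by countably many of the resulting balls $U$. If $\omega(p)\in X_\theta$ and $\alpha(p)<\theta$, then some iterate of $p$ lies in one of the corresponding null sets $Z$. Such points $p$ form a null set because $\mathcal G$ is well behaved. Taking the union over $\theta$ gives the required lower bounds on $\alpha(p)$. Propositions 2.2 and 2.3 give the upper bounds. □

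Combining this with Propositions 2.2 and 2.4 proves the main result.

**THEOREM 2.2:** *Let $\mathcal G$ be well behaved and analytic. For almost every $p$, exactly one of the following holds.*

*(a) The trajectory converges to a sink, and $T(p,\delta)/\log(1/\delta)\to1/\log(1/\rho(\omega(p)))$ as $\delta\to0$.*

*(b) The trajectory does not converge to a sink, and $T(p,\delta)\ge\delta^{-1/(2d+4)}$ for all small $\delta$.*

*In particular, the infinite population algorithm converges in logarithmic time if and only if almost every trajectory converges to a sink. This equivalence also holds for well-behaved $C^1$ heuristics with finitely many fixed points.*

The dependence on $\varepsilon$ comes next. Let $t(\varepsilon)$ be the least integer $t$, or infinity, such that $\lambda\{p:T(p,\varepsilon)>t\}\le\varepsilon$. Strongly logarithmic convergence implies $t(\varepsilon)=O(\log(1/\varepsilon))$.

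**PROPOSITION 2.7:** *If $\mathcal G$ is uniformly focused, has invertible differential on $\Lambda$, and has no degenerate fixed point, then convergence is strongly logarithmic.*

PROOF: By compactness and the inverse function theorem, there is $M\ge1$ with $\lambda(\mathcal G^{-1}(B))\le M\lambda(B)$ for all Borel $B\subset\Lambda$.

Every $x\in\Lambda$ other than a sink is the center of an open ball $U$ such that

$$\lambda\{p:\ p,\mathcal G(p),\dots,\mathcal G^{n-1}(p)\in U\}\le Ce^{-cn}\qquad(n\ge1).\tag{3}$$

If $x$ is not fixed, take $U$ disjoint from its image. If $x$ is a saddle, apply Proposition 2.1 with $E''=E^u$ and $b-\eta>1$. The set in (3) then meets each plane parallel to $E^u$ in a set of diameter at most $C(b-\eta)^{-n}$, and Fubini's theorem gives (3).

About each sink take an open ball as in Proposition 2.3. Choose a finite cover of $\Lambda$ by balls of these two types. Applying uniform focus to a Lebesgue number of the cover gives $N$ such that every trajectory splits into at most $N$ runs, each inside one ball.

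Let $B_j(t)$ be the set of points whose first $t$ generations split into at most $j$ runs, each inside a ball of the first type. We claim that $\lambda(B_j(t))\le C_je^{-c_jt}$ for some $C_j,c_j>0$. For $j=1$ this follows from (3).

For the inductive step let $s=\lfloor\kappa t\rfloor$, where $0<\kappa\le1/2$. Either the first run is longer than $s$, or it has length $n\le s$ and $\mathcal G^n(p)\in B_{j-1}(t-n)$. Hence

$$\lambda(B_j(t))\le Ce^{-cs}+sM^sC_{j-1}e^{-c_{j-1}t/2}.$$

This decays exponentially in $t$ once $\kappa$ is small enough.

A trajectory starting outside $B_N(t)$ meets a ball of the second type before time $t$, so $T(p,\delta)\le t+C\log(1/\delta)$. A choice of $t=O(\log(1/\varepsilon))$ makes $\lambda(B_N(t))\le\varepsilon$. □

A single degenerate point in the interior destroys this bound, even if it attracts only a null set.

**PROPOSITION 2.8:** *Suppose a degenerate fixed point $x$ lies in the interior of $\Lambda$. Then $t(\varepsilon)/\log(1/\varepsilon)$ is unbounded as $\varepsilon\to0$. If $\mathcal G$ is analytic, then $t(\varepsilon)\ge\varepsilon^{-a}$ for some $a>0$ and all small $\varepsilon$.*

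PROOF: Use the cut $E^s\oplus E^c$. Give $E^s$ a fixed norm in which $A$ contracts, and give $E^c$ the norm (1) with a small parameter $\eta$. Let $U\subset\Lambda$ be a ball about $x$ on which $|d\mathcal G-A|\le\eta$.

By (2), there are points $y\in W$ arbitrarily close to $x$ with $\sigma=\|\mathcal G(y)-y\|>0$. The vector $\mathcal G(y)-y$ lies in $E^c$. Consequently there is $\kappa>0$, independent of $\eta$ and $y$, such that whenever $\|p-y\|\le\kappa\sigma$, the vector $\mathcal G(p)-p$ is steep and has Euclidean length between $\sigma/2$ and $2\sigma$. These points $p$ form a ball of measure at least $c\sigma^d$.

Put $v_k=\mathcal G^{k+1}(p)-\mathcal G^k(p)$. If generations $0,\dots,k$ lie in $U$, then Proposition 2.1 and (1) give

$$c\eta^d(1-2\eta)^k\sigma\le\|v_k\|\le C\eta^{-d}(1+2\eta)^k\sigma.\tag{4}$$

Summing the upper bounds shows inductively that these generations do lie in $U$, provided

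$$\|y-x\|+C\eta^{-d-1}(1+2\eta)^k\sigma<\text{radius of }U.\tag{5}$$

Note also that $\|v_k\|\ge2\varepsilon$ forces $T(p,\varepsilon)>k$.

For the first claim, fix a small $\eta\le1/8$ and $U$, and let $y\to x$, so that $\sigma\to0$. Put

$$k=\lfloor\log(1/\sigma)/(4\eta)\rfloor,\qquad\varepsilon=\sigma^{d+1}.$$

Then $(1+2\eta)^k\le\sigma^{-1/2}$ and $(1-2\eta)^k\ge\sigma^{3/4}$. Eventually (5) holds, (4) gives $\|v_k\|\ge2\sigma^2\ge2\varepsilon$, and the ball of starting points has measure greater than $\varepsilon$. Thus $t(\varepsilon)>k$, and

$$\limsup_{\varepsilon\to0}\frac{t(\varepsilon)}{\log(1/\varepsilon)}\ge\frac1{4\eta(d+1)}.$$

Since $\eta$ may be arbitrarily small, the first claim follows.

In the analytic case, take a ray along which the function $g$ of Proposition 2.6 is not identically zero. This gives an integer $j$ and, for every small $R$, a point $y\in W$ with $\|y-x\|\le CR$ and $R^j\le\sigma\le CR$. Put

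$$\eta=R^{1/(4d+4)},\qquad k=\lfloor1/\eta\rfloor,\qquad\varepsilon=R^{(j+1)d},$$

and let $U$ have radius $R^{1/2}$. On $U$ we have $|d\mathcal G-A|\le C\eta^{-d}R^{1/2}\le\eta$. The left side of (5) is $O(R^{3/4})$, so (5) holds. By (4), $\|v_k\|\ge cR^{j+1/4}\ge2\varepsilon$ on a set of measure at least $cR^{jd}>\varepsilon$. Hence $t(\varepsilon)\ge k+1\ge1/\eta$, which is a fixed positive power of $1/\varepsilon$. □

The last two propositions establish the following.

**THEOREM 2.3:** *Let $\mathcal G$ be uniformly focused, with invertible differential on $\Lambda$ and all fixed points interior. Convergence is strongly logarithmic if and only if no fixed point is degenerate. If $\mathcal G$ is also analytic, then either $t(\varepsilon)=O(\log(1/\varepsilon))$, or $t(\varepsilon)\ge\varepsilon^{-a}$ for some $a>0$ and all small $\varepsilon$.*

The rest of this section shows how mutation removes degeneracy while the fitness function is held fixed. For a set $S$ of coordinates, let $V_S$ be the subspace on which all other coordinates vanish.

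**PROPOSITION 2.9:** *Let $H$ be a $C^1$ map from an open subset of $\mathbb R^n$ to $\mathbb R^n$. For almost every diagonal matrix $D$, the differential of $DH$ does not have eigenvalue 1 at any fixed point of $DH$.*

PROOF: Put $K=D^{-1}$. It suffices to show that, for almost every diagonal $K$, the matrix $dH_x-K$ is invertible at every solution of $H(x)=Kx$. Consider the solutions whose nonzero coordinates are exactly those in $S$. They satisfy

$$K_S=\Phi(x):=(H_k(x)/x_k)_{k\in S}.$$

The map $\Phi$ is $C^1$ from an open subset of $V_S$ to a space of the same dimension. By Sard's theorem, almost every $K_S$ is a regular value, and its preimage is then countable.

At a point $x$ of that preimage, the $S\times S$ block of $dH_x-K$ is $\operatorname{diag}(x_k)\,d\Phi_x$, which is invertible. Regard $\det(dH_x-K)$ as a polynomial in the remaining entries of $K$. The coefficient of their product is, up to sign, the determinant of that block. The polynomial is therefore nonzero almost everywhere. The exceptional set of matrices is $\sigma$-compact, so Fubini's theorem and a union over $S$ finish the proof. □

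For the simple GA it is convenient to use Walsh coordinates (Vose & Wright, 1998),

$$x_k=\sum_z(-1)^{k\cdot z}p_z\qquad(k\in\Omega).$$

Here $x_0=1$, and the other coordinates identify the affine hull of $\Lambda$ with $\mathbb R^d$. The uniform population is the origin. Write $f(z)=\sum_j\hat f_j(-1)^{j\cdot z}$, and let crossover mask $b$, with complement $\bar b$, have probability $\chi_b$. Selection and crossover become

$$\mathcal F(x)_k=\frac{\sum_j\hat f_{k+j}x_j}{\sum_j\hat f_jx_j},\qquad\mathcal C(x)_k=\sum_b\chi_b\,x_{k\wedge b}\,x_{k\wedge\bar b}.$$

Mutation is the diagonal matrix $D$ whose entries are the Walsh coordinates of $\mu$. Thus $\mathcal G=DH$ with $H=\mathcal C\circ\mathcal F$. As $\mu$ ranges over $\Lambda$, the matrix $D$ ranges, by an affine bijection, over a polytope with zero in its interior.

The map $\mathcal F$ is a nonsingular projective transformation on the open convex set $O\supset\Lambda$ where mean fitness is positive. If the crossover rate is below one, then $\mathcal C(x)_k$ is a positive multiple of $x_k$ plus products of two coordinates indexed by nonempty proper subsets of $k$. Hence $\mathcal C$ is a triangular polynomial diffeomorphism of $\mathbb R^d$, with $\mathcal C(0)=0$ and $d\mathcal C_0$ diagonal.

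Mutation by a rate $u<1/2$ has $D_k=(1-2u)^{|k|}\ne0$, where $|k|$ is the number of ones in $k$. In that case $\mathcal G$ is analytic with invertible differential, so Theorem 2.2 applies for every positive $f$.

Say that $f$ has *no translation symmetry* if $f(\cdot+y)=f$ only for $y=0$. This is equivalent to the support of $\hat f$ generating $\Omega$. It holds whenever $f$ has a unique optimum.

**PROPOSITION 2.10:** *Let $f>0$ have no translation symmetry, and let the crossover rate be below one. For almost every $\mu\in\Lambda$, all fixed points of the simple GA are hyperbolic.*

PROOF: We first show that $H(V_S\cap O)\not\subset V_S$ for every proper subset $S$ of $\Omega\setminus\{0\}$. Suppose otherwise. The map $\mathcal F$ carries $V_S\cap O$ onto a relatively open subset of an affine subspace $Y$ of dimension $|S|$. Since $\mathcal C$ is polynomial, $\mathcal C(Y)\subset V_S$.

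Thus $Y$ is a closed submanifold of the connected manifold $\mathcal C^{-1}(V_S)$. The two have the same dimension, so they coincide. In particular, $Y$ contains the origin and has tangent space $(d\mathcal C_0)^{-1}V_S=V_S$ there, whence $Y=V_S$. The formula for $\mathcal F$ now gives $\hat f_{k+j}=0$ whenever $j\in S\cup\{0\}$ and $k\notin S\cup\{0\}$. So $S\cup\{0\}$ is closed under adding elements of the support of $\hat f$. It must then equal $\Omega$, a contradiction.

Next we show that, for almost every $D$, every fixed point has all its coordinates nonzero. We may assume $D$ invertible. If a fixed point $x$ has support $S$, then $H_k(x)=0$ for $k\notin S$, while $H_k(x)\ne0$ and $D_k=x_k/H_k(x)$ for $k\in S$. By the first step, $S$ is nonempty. If $S$ is proper, the same step confines $x$ to the zero set of a nonzero rational function on $V_S$. Then $(D_k)_{k\in S}$ lies in the image of a null set under a smooth map between spaces of equal dimension, and that image is null.

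Finally, on the part of $O$ where no $H_k$ vanishes, define

$$\Delta(x)=\operatorname{diag}\bigl(x_k/H_k(x)\bigr),\qquad J(x)=\Delta(x)\,dH_x,\qquad P(x)=\det\bigl(J(x)\otimes J(x)-I\bigr).$$

At a fixed point with full support, $D=\Delta(x)$ and $d\mathcal G_x=J(x)$. If this real matrix has an eigenvalue $\nu$ of modulus one, then $\nu\bar\nu=1$ is an eigenvalue of $J(x)\otimes J(x)$, so $P(x)=0$.

The rational function $P$ is not identically zero. Indeed, choose $D$ outside the null set already excluded and so small that $\|D\,dH\|<1$ on $\Lambda$. Brouwer's theorem provides a fixed point. It has full support, and $P$ is nonzero there. The zero set of $P$ is therefore null, and so is its image under $\Delta$. □

Other selection schemes and symmetric fitness functions can be handled with a *generation gap* $\gamma\in(0,1]$. This means that, with probability $1-\gamma$, the child is a copy of a uniformly chosen member of the current population.

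Let $H$ be any heuristic, and let $D$ satisfy the conclusion of Proposition 2.9. The fixed points of $DH$ in $\Lambda$ are isolated, and so finite in number. They are also the fixed points of $(1-\gamma)I+\gamma DH$. An eigenvalue $\nu\ne1$ becomes $1+\gamma(\nu-1)$, which has modulus one for at most one $\gamma>0$. Together with Propositions 2.3, 2.4, and 2.10, this proves the next theorem.

**THEOREM 2.4:** *Suppose that either*

*(a) $\mathcal G$ is the simple GA with a positive fitness function having no translation symmetry, a crossover of rate below one, and mutation distribution $\mu$; or*

*(b) $\mathcal G$ is an arbitrary $C^1$ heuristic followed by mutation with distribution $\mu$, run with generation gap $\gamma$.*

*Then for almost every $\mu\in\Lambda$, and in case (b) for all but finitely many $\gamma$ given $\mu$, all fixed points are hyperbolic and every convergent trajectory has $T(p,\delta)=O(\log(1/\delta))$. For these parameters, logarithmic convergence holds if and only if almost every trajectory converges.*

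For the gene pool GA, convergence itself can be proved. After one generation the population is a product distribution $\pi_q$, where $q_i$ is the probability that bit $i$ is one. Put

$$w(q)=\sum_zf(z)\pi_q(z),\qquad s_i(q)=\frac1{w(q)}\sum_zz_if(z)\pi_q(z).$$

The vector $q$ evolves by the analytic map

$$\Gamma(q)_i=\mu_i+(1-2\mu_i)s_i(q),$$

which sends the box $Q=\prod_i[\mu_i,1-\mu_i]$ into its interior.

The next proof uses the monotonicity argument behind the Baum–Eagon inequality and the EM algorithm (Baum & Eagon, 1967; Dempster, Laird, & Rubin, 1977). Its length estimate is of the kind found in Absil, Mahony, and Andrews (2005) and, in uniform form, in Josz (2023).

**PROPOSITION 2.11:** *For every $f>0$ and all rates $\mu_i\in(0,1/2)$, the differential of $\Gamma$ has positive real eigenvalues, and $\Gamma$ is uniformly focused on $Q$.*

PROOF: Let $\Sigma(q)$ be the covariance matrix of the bits under $f\pi_q/w$. It is positive definite because that distribution has full support. Differentiation gives

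$$d\Gamma_q=\operatorname{diag}(1-2\mu_i)\,\Sigma(q)\,\operatorname{diag}\Bigl(\frac1{q_i(1-q_i)}\Bigr),$$

which is similar to a positive definite matrix.

Put $\kappa_i=\mu_i/(1-2\mu_i)$ and

$$L(q)=\log w(q)+\sum_i\kappa_i\log\bigl(q_i(1-q_i)\bigr).$$

Writing $q'=\Gamma(q)$, we have

$$q_i'=\frac{s_i+\kappa_i}{1+2\kappa_i}=q_i+\frac{q_i(1-q_i)}{1+2\kappa_i}\,\partial_iL(q).\tag{6}$$

Jensen's inequality under $f\pi_q/w$ gives

$$\log\frac{w(q')}{w(q)}\ge\sum_i\Bigl(s_i\log\frac{q_i'}{q_i}+(1-s_i)\log\frac{1-q_i'}{1-q_i}\Bigr).$$

Adding the remaining terms of $L$ and using Pinsker's inequality yields

$$h:=L(q')-L(q)\ge\sum_i(1+2\kappa_i)\Bigl(q_i'\log\frac{q_i'}{q_i}+(1-q_i')\log\frac{1-q_i'}{1-q_i}\Bigr)\ge2\|q'-q\|^2.$$

The Łojasiewicz inequality states that an analytic function satisfies $\|\nabla L\|\ge c|L-L(x)|^\beta$ near any point $x$, for some $\beta\in[1/2,1)$ (see Absil et al., 2005). By compactness, there are a finite set $V$ and one such $\beta$ with $\|\nabla L(q)\|\ge c\,a^\beta$ on $Q$, where $a=\operatorname{dist}(L(q),V)$. By (6), $\|q'-q\|\ge c\,a^\beta$.

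For $h>0$ it follows that $\|q'-q\|\le Ch/a^\beta$ when $h\le a$, and that $\|q'-q\|\le h^{1/2}\le Ch^{1-\beta}$ when $h>a$. In both cases,

$$\|q'-q\|\le\frac{Ch}{(a+h)^\beta}\le C\int_{L(q)}^{L(q')}\operatorname{dist}(v,V)^{-\beta}\,dv.$$

If $h=0$, then $q'=q$. The integrand is integrable over $L(Q)$, so the lengths of all trajectories have a common bound. This implies uniform focus. □

Theorems 2.2 and 2.3 thus apply to $\Gamma$ for every $f$ and all rates. In coordinates centered at $(1/2,\dots,1/2)$, the map $\Gamma$ is $s$ followed by $\operatorname{diag}(1-2\mu_i)$. By Proposition 2.9, for almost every rate vector no fixed point has eigenvalue 1. The eigenvalues are positive, so all fixed points are then hyperbolic, and $\Gamma$ converges strongly logarithmically.

To return to $\Lambda$, note that the map from the initial population to the first vector $q$ is $\mathcal F$ followed by an affine surjection onto $Q$. It carries $\lambda$ to a measure with bounded density. Since $q\mapsto\pi_q$ is Lipschitz, the bound transfers.

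**THEOREM 2.5:** *For every positive fitness function and almost every $(\mu_1,\dots,\mu_\ell)\in(0,1/2)^\ell$, the infinite population gene pool GA is focused and its convergence is strongly logarithmic.*

## 3. Conclusion

For well-behaved analytic heuristics, logarithmic convergence is decided by whether typical limits are sinks. Eigenvalues of modulus one do no harm when they correspond to directions along a manifold of fixed points. Otherwise they make almost every trajectory that converges to the point in question polynomially slow. The two subsections below take up the hypotheses and the meaning of the results for finite populations.

### 3.1 Hypotheses

Both alternatives of Theorem 2.2 occur in a four-bit gene pool GA. Let $f(z)=1-s$ if $z_1\ne z_2$ and $z_3\ne z_4$, where $0<s<1$, and let $f(z)=1$ otherwise. Give all bits the same mutation rate $\mu$, and put $\kappa=\mu/(1-2\mu)$ and $m_i=1-2q_i$. Up to a constant,

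$$L=\phi(P)+\kappa\log(1-u^2)+\kappa\log(1-v^2),\qquad\phi(P)=\log(1-sP/4)+2\kappa\log P,$$

where

$$P=(1-m_1m_2)(1-m_3m_4),\qquad u=\frac{m_1-m_2}{1-m_1m_2},\qquad v=\frac{m_3-m_4}{1-m_3m_4}.$$

At a critical point, $m_1/(1-m_1^2)=bm_2$ and $m_2/(1-m_2^2)=bm_1$ for some $b>0$. Subtracting gives $m_1=m_2$, and likewise $m_3=m_4$. The function $\phi$ has $\phi''<0$ and is largest at $P=8\mu/s$.

For $\mu<s/8$, the fixed points are therefore the origin and the closed curve

$$m_1=m_2,\qquad m_3=m_4,\qquad(1-m_1^2)(1-m_3^2)=8\mu/s.$$

The origin is a saddle because $\phi'(1)<0$. On the curve, the Hessian $\phi''\,dP^2-2\kappa\,du^2-2\kappa\,dv^2$ is negative semidefinite of rank three. By (6) and Proposition 2.11, all its points are sinks. Convergence is thus strongly logarithmic on a whole interval of rates for which hyperbolicity fails.

At $\mu=s/8$ the curve collapses to the origin, where the Hessian is negative semidefinite of rank two. The only fixed point is then degenerate, and almost every trajectory of $\Gamma$ is polynomially slow.

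Analyticity in Theorem 2.2 cannot be weakened to infinite differentiability. On $[0,1]$, take a Cantor set of positive measure containing both endpoints, and let $\mathcal G(y)=y+g(y)$ with $g=0$ on that set. In each gap, let $g$ be flat at the ends, positive on the left half, and negative on the right half, with a simple zero at the midpoint. Rapidly decreasing amplitudes make $g$ smooth with $|g'|<1$. Every trajectory is constant or converges geometrically, yet no point of the Cantor set is a sink.

In Vose's setting, uniform focus can fail only through a *cycle*. This is a sequence of fixed points $x_0,\dots,x_j=x_0$, with $j\ge1$, in which a nonconstant two-sided trajectory runs from each point to the next.

**PROPOSITION 3.1:** *A focused heuristic with hyperbolic fixed points and no cycle is uniformly focused.*

PROOF: There are finitely many fixed points. Surround them by arbitrarily small open balls $U_x$ with disjoint closures, such that $\mathcal G(\overline{U_x})$ meets no other closed ball. By hyperbolicity, we may also require that any backward trajectory staying in $\overline{U_x}$ tends to $x$. It suffices to bound the number of generations spent outside $U=\bigcup U_x$.

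Suppose that number tends to infinity along a sequence of trajectories. Along a subsequence, their first generations outside $U$ converge to a point $z_1$. Put $x_1=\omega(z_1)$. After a bounded number of further steps, the trajectories remain in $U_{x_1}$ for times tending to infinity. They must then leave it, since only boundedly many of their generations so far lie outside $U$.

Along a further subsequence, the exit points converge to some $z_2\notin U$. A diagonal argument gives $z_2$ a backward trajectory in $\overline{U_{x_1}}$. Thus a nonconstant two-sided trajectory joins $x_1$ to $x_2=\omega(z_2)$. Repeating the argument produces $x_3,x_4,\dots$, and hence a cycle. □

When cycles are allowed, Vose's hypotheses give no rate in $\varepsilon$ at all. In particular, "uniformly" cannot be deleted from Theorem 2.3.

**PROPOSITION 3.2:** *Let $g$ be any positive nonincreasing function on $(0,1/2]$. For $\ell=2$ there is a focused $C^\infty$ heuristic, with invertible differential and interior hyperbolic fixed points, such that $t(\varepsilon)\ge g(\varepsilon)$ for all small $\varepsilon$.*

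PROOF: Choose affine coordinates $z\in\mathbb R^3$ in which $\Lambda$ contains the ball of radius 3 about the origin. On the unit sphere let $h(\zeta)=\zeta_3+2\zeta_1^2-1$. Its critical points are nondegenerate: a minimum of value $-2$, two maxima of value $9/8$, and a saddle of value zero. The zero level is a figure eight through the saddle.

Let $\psi$ be smooth, odd, nondecreasing, and positive on $(0,\infty)$. Using the spherical gradient, put

$$X=\zeta\times\nabla h+\psi(h)\nabla h.$$

Along $X$ we have $\dot h=\psi(h)\|\nabla h\|^2$. Trajectories on the zero level tend to the saddle, and all others tend to an extremum. The linearization has negative determinant at the saddle. At each extremum it has positive determinant and negative trace.

Let $0\le\xi\le1$ be smooth, supported in $(1/2,2)$, and equal to one near 1. Let $\mathcal G$ be the time-one map of

$$\dot z=(1-\|z\|^2)z+\xi(\|z\|)\,\|z\|\,X(z/\|z\|).$$

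Outside radius 2 the motion is radially inward, so $\mathcal G(\Lambda)\subset\Lambda$. The origin is a hyperbolic source. From every other point, the radius tends to one exponentially while the direction follows $X$ for an infinite total time. Hence $\mathcal G$ has all the stated qualitative properties.

For small $s$, the points of the unit ball with $0<|h(z/\|z\|)|\le s$ have measure at least $cs$. They converge to extrema, but need time at least $cs/\psi(2s)$ to reach $|h|=2s$. Until then they stay a fixed distance from their limits. None of these constants depends on $\psi$. Taking $s$ to be a suitable multiple of $\varepsilon$ gives

$$t(\varepsilon)\ge c\varepsilon/\psi(C\varepsilon).$$

It remains to choose $\psi$ vanishing fast enough at zero. □

Two limitations concerning the simple GA should be noted. First, nothing here proves that it is focused. In a related continuous-time model without mutation, Weissman (2026) has found stable cycles. Second, "almost every" in Theorem 2.4 refers to all distributions of mutation masks. For $\ell\ge2$, those given by a single rate form a null set, and for them this paper supplies the criterion of Theorem 2.2 but does not verify it.

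### 3.2 Implications

Strongly logarithmic convergence gives a polynomial bound on the population size needed to observe the deterministic transient. Draw $p$ from $\lambda$, and start the finite algorithm at a nearest population $X_0$ of size $r$. Multinomial sampling gives $\mathbb E\|X_{k+1}-\mathcal G(X_k)\|\le r^{-1/2}$. If $M\ge2$ is a Lipschitz constant for $\mathcal G$, then by induction

$$\mathbb E\|X_k-\mathcal G^k(p)\|\le CM^kr^{-1/2}.$$

Take $k=\lceil C\log(1/(\delta\varepsilon))\rceil$, with $C$ as in the definition of strongly logarithmic convergence. By Markov's inequality, there is a constant $C'$ such that $r\ge(\delta\varepsilon)^{-C'}$ implies

$$\Pr\{\|X_k-\omega(p)\|<2\delta\}\ge1-2\varepsilon.$$

The constants depend on the heuristic, and no claim is made about their growth with $\ell$. Even for gradient descent, passage through a chain of saddles can take time exponential in the dimension (Du et al., 2017). Nor need a sink represent an optimal population. The results describe how quickly the search settles, and leave open how good the resulting population is.
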